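\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}

\begin{document}
\title{A Short Proof of Consistency for Regression under the\\
Mean Absolute Percentage Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Empirical Risk Minimization is
strongly consistent for the Mean Absolute Percentage Error (MAPE), a result of
de Myttenaere, Golden, Le Grand and Rossi. Covering numbers and concentration
inequalities are replaced by two identities satisfied by a product. The same
argument removes one power of the bound on the models from the growth
condition.
\end{abstract}

\section{Introduction}
Consider a regression problem described by a random pair $Z=(X,Y)$ in
$\mathbb{R}^p\times\mathbb{R}$, with $|Y|\geq\lambda$ almost surely for some
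$\lambda>0$. The MAPE judges a model, that is a measurable function
$g:\mathbb{R}^p\to\mathbb{R}$, by its relative error. The loss and the risk of
$g$ are
\[
h_g(x,y)=\frac{|g(x)-y|}{|y|},\qquad L(g)=\mathbb{E}(h_g(Z)).
\]
De Myttenaere, Golden, Le Grand and Rossi \cite{mape15,mape16} study Empirical
Risk Minimization (ERM) over growing classes $G_n$ with dense union. They show
that its risk converges almost surely to the optimal one when
$V_nB_n^2\log B_n/n\to0$. Here $B_n$ bounds the models of $G_n$, and $V_n$ is
the Vapnik-Chervonenkis dimension (VC-dim) of the subgraphs of their losses.

We prove this theorem from first principles, and need only
$V_nB_n\log B_n/n\to0$. Beyond the basic rules of expectation, the proof uses
Markov's inequality and the Borel-Cantelli lemma. Section \ref{sec:setting}
fixes the notation. Section \ref{sec:theory} discusses the known arguments and
then gives the new one.

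\section{General setting}\label{sec:setting}
Let $Z_1,Z_2,\ldots$ be independent copies of $Z$. We may suppose that they
take their values in $\mathcal{Z}=\mathbb{R}^p\times\{y:|y|\geq\lambda\}$. The
training set is $D_n=(Z_1,\ldots,Z_n)$. For a sequence of nonempty classes of
models $(G_n)_{n\geq1}$, write
\[
\widehat{L}_n(g)=\frac1n\sum_{i=1}^nh_g(Z_i),\qquad
L^*_n=\inf_{g\in G_n}L(g),\qquad L^*=\inf_gL(g),
\]
the last infimum being over all models. We have $L^*\leq L(0)=1$.

An \emph{estimator} in $G_n$ is a model $g_n\in G_n$ chosen as a function of
$D_n$, with $g_n(x)$ measurable in $(D_n,x)$. Its risk $L(g_n)$ is a function
of $D_n$. The ERM estimator $\widehat{g}_n$ minimizes $\widehat{L}_n$ over
$G_n$. As usual, its existence and measurability are part of the setting.

\section{Theoretical issues}\label{sec:theory}
The difficulty is to compare $L(g_n)$ with $\widehat{L}_n(g_n)$ when $g_n$
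depends on the data. In \cite{mape15,mape16} this is done with Theorems 9.1
and 9.4 of \cite{gkkw}. The first rests on a symmetrization of tail
probabilities, a covering argument and Hoeffding's inequality. The second
rests on a probabilistic packing argument and the Sauer-Shelah lemma. One can
avoid covers by integrating a VC inequality over the level sets of the loss
\cite{vapnik,cgm}, but that inequality again needs the symmetrization of tails
and Hoeffding's bound. The closest work is Portier's elementary inequality for
subgraph classes \cite[Theorem 3]{portier}, which for countable classes would
also yield our weaker growth condition. He writes a loss as an average of
indicators, symmetrizes twice through Jensen's inequality and a dedicated
convexity lemma, and finishes with a sub-Gaussian bound.

These arguments estimate the tail or the exponential moment of a sum. We work
instead with a product that is affine in each loss. The passage from risks and
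losses to indicators is then an identity, and so is the averaging step that
usually calls for a concentration bound. The simplification comes from this
observation, and the ingredients themselves are known. The second sample goes
back to \cite{vc}. Averages over exchanges between the two samples are used in
this spirit in \cite{catoni,sz}, and a weight whose average is exactly one
appears in \cite{portier} for sets that contain no sample point. Uniform
random thresholds occur in the proof of Theorem 9.4 of \cite{gkkw}. The
product, and the way we bound its logarithm, come from mean estimation by
betting \cite{oj,wr}, which was applied to PAC-Bayes bounds in \cite{jjko}.

\subsection{Classes of functions}
Suppose that $\|g\|_\infty\leq B_n$ for all $g\in G_n$. On $\mathcal{Z}$ we
then have
\[
0\leq h_g\leq b_n:=1+B_n/\lambda .
\]
Following \cite{mape15}, let $H^+(G_n)$ be the class of indicators
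$(z,t)\mapsto\mathbb{I}_{t\leq h_g(z)}$, $g\in G_n$. On a list
$u=(z_j,t_j)_{1\leq j\leq 2n}$ of points of $\mathcal{Z}\times\mathbb{R}$, each
model produces a binary \emph{pattern}. The set of these patterns is
\[
A(u)=\left\{\left(\mathbb{I}_{t_j\leq h_g(z_j)}\right)_{1\leq j\leq 2n}
\ :\ g\in G_n\right\}\subset\{0,1\}^{2n},
\]
and we put $S_n=\max_u|A(u)|$.

\subsection{A substitute for the uniform law of large numbers}
\begin{lemma}\label{lem:product}
For every estimator $g_n$ in $G_n$ and every $s\in[-1,1]$, the nonnegative
random variable
\[
W_n=\prod_{i=1}^n\left(1+s\,\frac{L(g_n)-h_{g_n}(Z_i)}{b_n}\right)
\]
satisfies $\mathbb{E}(W_n)\leq S_n$.
\end{lemma}

\begin{proof}
Give each $a\in\{0,1\}^{2n}$ the weight
$w(a)=\prod_{i=1}^n\bigl(1+s(a_{n+i}-a_i)\bigr)\geq0$. Let $\alpha(u)\in A(u)$
be the pattern of the model that the estimator chooses from $z_1,\ldots,z_n$.
Take $U=(Z_j,T_j)_{1\leq j\leq 2n}$, where the $T_j$ are uniform on $[0,b_n]$,
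independent of each other and of the $Z_j$. Given $D_n$, the model $g_n$ is
fixed and the coordinates of $\alpha(U)$ are independent. Coordinate $i\leq n$
has mean $h_{g_n}(Z_i)/b_n$, and coordinate $n+i$ has mean $L(g_n)/b_n$. Hence
\begin{equation}\label{eq:first}
\mathbb{E}\bigl(w(\alpha(U))\mid D_n\bigr)=W_n .
\end{equation}
Let $\sigma$ range over the $2^n$ permutations that, for each $i\leq n$, either
fix or exchange positions $i$ and $n+i$. For every $a$,
\begin{equation}\label{eq:second}
\sum_\sigma w(\sigma a)
=\prod_{i=1}^n\bigl(1+s(a_{n+i}-a_i)+1+s(a_i-a_{n+i})\bigr)=2^n .
\end{equation}
Since $\alpha(\sigma u)\in A(\sigma u)=\sigma A(u)$ and $w\geq0$, every list
$u$ satisfies
\[
\sum_\sigma w(\alpha(\sigma u))\leq\sum_\sigma\sum_{a\in A(u)}w(\sigma a)
=2^n|A(u)|\leq2^nS_n .
\]
Put $u=U$ and take expectations. Each $\sigma U$ has the law of $U$, so by
\eqref{eq:first} each of the $2^n$ terms on the left has expectation
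$\mathbb{E}(W_n)$.
\end{proof}

\subsection{VC-dimension}
A set $A\subset\{0,1\}^m$ \emph{shatters} a set $J$ of coordinates if its
projection on $J$ is all of $\{0,1\}^J$. If $H^+(G_n)$ has VC-dim at most
$V_n$, then by definition no $A(u)$ shatters $V_n+1$ coordinates. We bound
$S_n$ with the Sauer-Shelah lemma \cite{sauer,shelah,vc}, whose classical
induction gives directly the form that we need.

\begin{lemma}\label{lem:sauer}
If $A\subset\{0,1\}^m$ shatters no set of $V+1$ coordinates, then
$|A|\leq\tau^{-V}(1+\tau)^m$ for all $\tau\in(0,1]$.
\end{lemma}

\begin{proof}
If $m=0$ or $V=0$, then $|A|\leq1$. Otherwise let
$A_k=\{a\in\{0,1\}^{m-1}:(a,k)\in A\}$ for $k=0,1$. The union $A_0\cup A_1$
shatters no $V+1$ coordinates. The intersection $A_0\cap A_1$ shatters no $V$
coordinates, since $A$ would shatter them together with the last one. By
induction on $m$,
\[
|A|=|A_0\cup A_1|+|A_0\cap A_1|
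\leq(\tau^{-V}+\tau^{1-V})(1+\tau)^{m-1}=\tau^{-V}(1+\tau)^m.\qedhere
\]
\end{proof}

\subsection{Consistency}
\begin{theorem}
Let $|Y|\geq\lambda>0$ almost surely. Suppose that, for all large $n$, the
models of $G_n$ are bounded by $B_n\geq2$ and $H^+(G_n)$ has VC-dim at most
$V_n\geq1$, with
\begin{equation}\label{eq:growth}
\lim_{n\to\infty}\frac{V_nB_n\log B_n}{n}=0 .
\end{equation}
If the $G_n$ increase and their union is dense in $L^1(P_X)$, or more
generally if $L^*_n\to L^*$, then $L(\widehat{g}_n)\to L^*$ almost surely.
\end{theorem}

\begin{proof}
We first check that increasing classes with dense union satisfy
$L^*_n\to L^*$. Let $f$ be any model and $f^{(k)}=f\,\mathbb{I}_{|f|\leq k}$.
Predicting $0$ costs exactly $1$, so for every model $g$,
\[
L(g)\leq L(f)+P\{|f(X)|>k\}+\lambda^{-1}\mathbb{E}|g(X)-f^{(k)}(X)| .
\]
The last two terms can be made arbitrarily small by choosing $k$ and then
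$g\in\bigcup_nG_n$. Thus $\lim_nL^*_n\leq L(f)$ for all $f$, as required.

Now fix $\epsilon\in(0,1/2]$. Lemma \ref{lem:sauer} with $\tau=\epsilon^2/b_n$
gives, for large $n$,
\begin{equation}\label{eq:count}
\log(n^2S_n)\leq2\log n+V_n\log\frac{b_n}{\epsilon^2}+\frac{2n\epsilon^2}{b_n}
\leq\frac{4n\epsilon^2}{b_n}.
\end{equation}
Indeed, the first two terms in the middle are $o(n/b_n)$ by \eqref{eq:growth}
and $b_n=O(B_n)$. For the first one, use
$b_n\log n\leq\sqrt n\log n+2b_n\log b_n$, which is clear both when
$b_n\leq\sqrt n$ and when $b_n>\sqrt n$.

Let $g_n$ be any estimators in $G_n$ and let $s=\pm\epsilon$. By Lemma
\ref{lem:product} and Markov's inequality, $P\{W_n>n^2S_n\}\leq n^{-2}$. By the
Borel-Cantelli lemma, almost surely $W_n\leq n^2S_n$ for large $n$. On the
other hand, the factors $1+\xi_i$ of $W_n$ satisfy $|\xi_i|\leq1/2$ and
$\xi_i^2\leq\epsilon^2(L(g_n)+h_{g_n}(Z_i))/b_n$, because risks and losses lie
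in $[0,b_n]$. Since $\log(1+\xi)\geq\xi-\xi^2$ for
$|\xi|\leq1/2$,\footnote{The difference vanishes at $0$, and its derivative
$\xi(1+2\xi)/(1+\xi)$ has the sign of $\xi$.}
\[
\log W_n\geq\frac{n}{b_n}\Bigl(s\bigl(L(g_n)-\widehat{L}_n(g_n)\bigr)
-\epsilon^2\bigl(L(g_n)+\widehat{L}_n(g_n)\bigr)\Bigr).
\]
Comparing with \eqref{eq:count} for both signs of $s$, we find that almost
surely, for large $n$,
\[
|L(g_n)-\widehat{L}_n(g_n)|\leq\epsilon\bigl(L(g_n)+\widehat{L}_n(g_n)+4\bigr).
\]
In other words, $L(g_n)+2$ and $\widehat{L}_n(g_n)+2$ are within a factor
$\rho=(1+\epsilon)/(1-\epsilon)$ of each other.

Apply this to $\widehat{g}_n$ and to nonrandom $f_n\in G_n$ with
$L(f_n)\to L^*$. Almost surely, for large $n$,
\[
L^*+2\leq L(\widehat{g}_n)+2\leq\rho\bigl(\widehat{L}_n(\widehat{g}_n)+2\bigr)
\leq\rho\bigl(\widehat{L}_n(f_n)+2\bigr)\leq\rho^2\bigl(L(f_n)+2\bigr).
\]
Let $n\to\infty$, and then $\epsilon\to0$ along a sequence.
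\end{proof}

The theorem contains the result of \cite[Section 4.5]{mape15}. There $V_n$ and
$B_n$ tend to infinity, and $V_nB_n^2\log B_n/n\to0$ implies
\eqref{eq:growth}. Density is assumed for every probability measure, hence for
$P_X$. That the classes increase is left implicit in \cite{mape15}, and some
such condition is needed.\footnote{Start from increasing classes that contain
$0$ and satisfy the hypotheses, and keep only the nonpositive models for odd
$n$. The union is unchanged. Yet for $Y=1$ we have $L^*=0$ and
$L(\widehat{g}_n)\geq1$ for all odd $n$.} No case is lost by this reading:
since $L(\widehat{g}_n)\geq L^*_n\geq L^*$, our more general hypothesis
$L^*_n\to L^*$ is necessary for consistency.

\section{Conclusion}
Strong consistency of ERM under the MAPE follows from the identities
\eqref{eq:first} and \eqref{eq:second} and a count of binary patterns. The
lower bound on $|Y|$ is used twice, to bound the loss by $b_n$ and to turn
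$L^1$ approximation into approximation of the risk. The rest of the proof
applies to any loss with values in $[0,b_n]$. We have not addressed the
question, raised in \cite{mape15}, of whether a modified estimator can do
without this lower bound.

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{catoni}
O.~Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

\bibitem{cgm}
C.~Cortes, S.~Greenberg, and M.~Mohri. Relative deviation learning bounds and
generalization with unbounded loss functions. \emph{Ann. Math. Artif.
Intell.}, 85:45--70, 2019. arXiv:1310.5796.

\bibitem{mape15}
A.~de~Myttenaere, B.~Golden, B.~Le~Grand, and F.~Rossi. Using the Mean
Absolute Percentage Error for regression models. In \emph{Proc. ESANN}, 2015.
arXiv:1506.04176.

\bibitem{mape16}
A.~de~Myttenaere, B.~Golden, B.~Le~Grand, and F.~Rossi. Mean Absolute
Percentage Error for regression models. \emph{Neurocomputing}, 192:38--48,
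2016. arXiv:1605.02541.

\bibitem{gkkw}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{jjko}
K.~Jang, K.-S. Jun, I.~Kuzborskij, and F.~Orabona. Tighter PAC-Bayes bounds
through coin-betting. In \emph{Proc. COLT}, 2023. arXiv:2302.05829.

\bibitem{oj}
F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from
the regret of universal portfolio. arXiv:2110.14099, 2021.

\bibitem{portier}
F.~Portier. A uniform relative deviation inequality for VC-subgraph classes.
arXiv:2607.11719, 2026.

\bibitem{sauer}
N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser.~A},
13:145--147, 1972.

\bibitem{shelah}
S.~Shelah. A combinatorial problem; stability and order for models and
theories in infinitary languages. \emph{Pacific J. Math.}, 41:247--261, 1972.

\bibitem{sz}
T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional
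mutual information. In \emph{Proc. COLT}, 2020.

\bibitem{vapnik}
V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative
frequencies of events to their probabilities. \emph{Theory Probab. Appl.},
16:264--280, 1971.

\bibitem{wr}
I.~Waudby-Smith and A.~Ramdas. Estimating means of bounded random variables by
betting. \emph{J. R. Stat. Soc. Ser.~B}, 86:1--27, 2024. arXiv:2010.09686.

\end{thebibliography}
\end{footnotesize}

\end{document}
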